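\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\veca}{\mathbf{a}}
\newcommand{\PoA}{\mathit{PoA}^+}
\newcommand{\EPoA}{\mathit{EPoA}^+}

\title{The Exact Price of Anarchy of Consensus Under a Deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A committee that must agree in time may settle on a candidate whom few of its
members rank first. Bannikova et al.\ model this by Consensus Under a Deadline
(CUD): $n$ myopic voters have $\tau$ rounds to put $\sigma>n/2$ votes on one of
$m$ candidates, and in each round one random voter, among those who strictly
gain, changes her ballot. They bound the additive Price of Anarchy, which is the
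loss in first-place votes, by roughly $n/2$ for long deadlines. We show that its
worst-case value is exactly
\[
G=\max\bigl\{0,\ \lfloor n/2\rfloor-\max\{\sigma-\tau,\lceil n/2^{m-1}\rceil\}\bigr\}
\]
for all parameters and every mixture of lazy and proactive voters. With lazy
voters, the largest expected loss is exactly $\lceil n/2\rceil G/n$, which is
below $n/4$. With at most $k<G$ proactive voters it is exactly
$\max\{\lceil n/2\rceil G/n,\,k-1\}$, and for larger $k$ it is within $2$ of $G$.
Finally, the Price of Anarchy of a given profile is computable in polynomial time
for lazy voters, whereas for proactive voters it is NP-hard to tell whether it is
zero or nearly $n/2$.
\end{abstract}

\section{Introduction}

We ask how good a decision can be guaranteed when a group has only a limited time
to agree. Our setting is the Consensus Under a Deadline (CUD) protocol of
\citet{B21}. Everyone first votes for her favourite. In each later round, one
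voter is drawn from those who want to revise their ballots. A candidate drops out
when the remaining rounds no longer suffice to bring it to the required majority,
and the last candidate left is elected.

Bannikova et al.\ prove that some candidate is elected whenever one is initially
within reach of the threshold. They measure the result by its \emph{loss}: the
number of first-place votes by which the winner trails the plurality leader. The
additive Price of Anarchy, $\PoA$, is the largest loss that the protocol can
produce on a profile. For $n\ge2$ voters, threshold $\sigma$ and deadline $\tau$,
the three cases of their Theorem~3 combine to
\begin{equation}\label{eq:old}
\PoA\le\max\bigl\{0,\ \lfloor n/2\rfloor-\max\{\sigma-\tau,1\}\bigr\}.
\end{equation}

\subsection{Motivation}

Suppose that an assembly of $100$ members has ample time to choose among three
nominees. Bound~\eqref{eq:old} allows the winner to trail the leader by $49$
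votes. There are three reasons to expect a better guarantee. The profile that
shows tightness for long deadlines has about $n/2$ candidates, while shortlists
are short. The bound assumes the least favourable order of moves, while the
protocol draws the order at random. And the bound ignores the difference between
\emph{lazy} voters, who move only to rescue a candidate, and \emph{proactive}
voters, who also move to strengthen one.

All three matter. In this assembly the loss never exceeds $25$, and if the members
are lazy its expectation never exceeds $12.5$. Both numbers are attained.

\subsection{Contributions}

Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:theory},
replaces~\eqref{eq:old} by the exact worst-case value $G$ for every number $m$ of
candidates. It covers electorates that mix the two voter types, which the earlier
analysis excludes. It also gives the largest \emph{expected} loss when at most $k$
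voters are proactive, exactly for $k=0$ and for $k<G$, and up to an additive $2$
otherwise. For lazy voters this value is about $G/2$. In expectation, therefore,
bound~\eqref{eq:old} can be roughly halved for lazy voters even when the number of
candidates is unrestricted. Along the way we determine which winners are
compatible with a given vector of initial scores (Theorem~\ref{thm:poll}).

Section~\ref{sec:comp} turns to individual profiles. For lazy voters we compute
$\PoA$ in polynomial time (Theorem~\ref{thm:lazy}). For proactive voters it is
NP-hard to distinguish $\PoA=0$ from $\PoA\ge n/2-n^\varepsilon$, for any fixed
$0<\varepsilon<1/2$ (Theorem~\ref{thm:hard}). Appendix~\ref{app:condorcet}
disproves the conjecture on Condorcet winners made by \citet{B21}.

\section{Related Work}

The closest work is that of \citet{B21}, and we know of no later improvement
of~\eqref{eq:old}. The model is theirs. Our Lemmas~\ref{lem:step}
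and~\ref{lem:basic} recast their convergence theorem and structural lemmas for
mixed electorates, and our extremal profiles refine the three-block profiles of
their Lemma~5.

\subsection{Iterative voting and the quality of outcomes}

Iterative plurality voting without a deadline was introduced by \citet{M10}.
\citet{Br13} defined its additive Price of Anarchy and showed that, from a
truthful start, the winner trails the leader by at most one vote. \citet{KX21}
measured the loss by rank-based welfare instead, and studied its average over
random profiles (see also \citealp{KX24}). Their order of moves is adversarial. In
our expected loss the roles are reversed: the profile is adversarial and the order
is random.

\subsection{Reachable outcomes}

\citet{R15} proved that, without a deadline, it is NP-complete to decide whether a
given ballot profile is a reachable equilibrium. They also gave polynomial-time
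algorithms for truth-biased and lazy voters. Their lazy voters abstain, unlike
those of a CUD, and their results do not apply to the present dynamics.

\subsection{Elimination rules}

A CUD resembles instant runoff voting, in that weak candidates drop out and
release their voters. We borrow two folklore observations about instant runoff.
One elimination can at most double a tally, and a group of trailing candidates can
be discarded together if their combined tally is below that of the next candidate.
Lemma~\ref{lem:budget} and Theorem~\ref{thm:poll} adapt these observations to a
process in which votes are transferred one at a time.

\section{Model}

There are $n$ voters and a set $C^+$ of $m\ge2$ candidates. A \emph{profile}
$\veca$ gives each voter $i$ a strict ranking $\succ_i$ of $C^+$, with first
choice $f_i$. The voters with $f_i=c$ are the \emph{supporters} of $c$, and their
number is the \emph{initial score} $p_c$. Put $M=\max_c p_c$. A candidate with
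$p_c=M$ is a \emph{leader}. The threshold $\sigma\in(n/2,n]$ and the deadline
$\tau\ge0$ are integers.

Each voter holds a ballot $b_i$, initially $f_i$, and we say that she is \emph{on}
$b_i$. A voter on $c$ who is not a supporter of $c$ is a \emph{recruit} of $c$.
When $t$ rounds remain, we say that the process is at \emph{level} $h=\sigma-t$.
Levels thus increase, starting from $\sigma-\tau$. The candidates that can still
reach the threshold form the set
\[
W_h=\{c\in C^+: c\text{ has at least $h$ votes at level }h\}.
\]
If $W_h=\{c\}$, the protocol stops and $c$ wins. If $W_h=\emptyset$, it stops with
a default outcome that everyone ranks last. Otherwise it performs \emph{step $h$}.

In this step each voter evaluates a ballot by the set $W_{h+1}$ that would result
if she cast it and nobody else moved. A \emph{lazy} voter cares only about her
favourite member of that set, the empty set being worst. A \emph{proactive} voter
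does the same, but for a given favourite she prefers that it have more votes.
Every voter who can strictly improve on her current ballot raises her
hand.\footnote{An indifferent voter keeps her ballot. This is the convention used
in the proofs of \citet{B21}; see the proof of their Lemma~2. Under it the best
new ballot is unique, so the tie-breaking clause of their protocol is not needed.}
One of these voters, if there are any, is selected uniformly at random and casts
her best ballot. The level then becomes $h+1$.

Each voter has a fixed type, and types may differ between voters. A \emph{run} is
an execution of positive probability, and $c$ \emph{can win} if it wins in some
run. Throughout, we write
\[
q=\max\{1,\sigma-\tau\},\qquad L_h=\{c\in C^+:p_c\ge h\}.
\]
A profile is \emph{feasible} if $M\ge q$. Any other profile gives the default at
once, so all profiles below are assumed feasible.

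\subsection{Quality of CUD outcomes}

\begin{definition}
The \emph{loss} of a candidate $c$ is $M-p_c$. For given voter types, the
\emph{additive Price of Anarchy} $\PoA(\veca)$ is the largest loss of a candidate
that can win. The \emph{expected additive Price of Anarchy} $\EPoA(\veca)$ is the
expected loss of the winner over the protocol's random selections.
\end{definition}

\section{Theoretical Features of CUD}\label{sec:theory}

We start with an explicit description of one step. Proofs are collected in
Appendix~\ref{app:proofs}. A member of $W_h$ is \emph{critical} if it has exactly
$h$ votes, and \emph{safe} if it has more. A voter is \emph{free} if she is not on
a safe candidate. The \emph{target} of a free voter $i$ is her favourite in
$W_h\setminus\{b_i\}$.

\begin{lemma}\label{lem:step}
At every level $h$ of a run, a voter who is on a member of $W_h$ is on her
favourite member of $W_h$. If $|W_h|\ge2$, then the following also hold.
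\begin{enumerate}
\item Only free voters raise their hands. A free voter does so exactly when she is
proactive or her target is critical. If selected, she moves to her target.
\item The set $W_{h+1}$ is non-empty. It consists of the safe candidates and the
candidate, if any, that receives the vote. None of its members loses a voter in
this step, and a critical candidate that survives is critical again.
\end{enumerate}
\end{lemma}

The next lemma lists the consequences that we use most often.

\begin{lemma}\label{lem:basic}
Nobody moves before level $q$, and every run elects a candidate by level $\sigma$.
At each level $h\ge q$ of a run, $L_h\subseteq W_h$ and every member of $W_h$
holds all its supporters. In particular, every recruit $i$ has $f_i\notin W_h$ and
$p_{f_i}<h$. If the winner is not a leader, then $|W_M|\ge2$ and the winner lies
in $W_{M+1}$.
\end{lemma}

We can now say exactly what the initial scores reveal about the winner.

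\begin{theorem}\label{thm:poll}
Fix the voter types and the initial scores. A candidate $c$ can win in some
profile with these scores if and only if
\begin{equation}\label{eq:poll}
p_c\ge q\qquad\text{and}\qquad
\sum_{d:\,p_d\le h}p_d\ge h+1\quad\text{for all integers $h$ with }p_c\le h<M.
\end{equation}
In that case $c$ can win in every such profile in which all voters rank $c$ first
or second.
\end{theorem}

If $M>n/2$, condition~\eqref{eq:poll} fails at $h=M-1$ for everyone but the
leader. This special case is Theorem~2 of \citet{B21}.

Two further facts govern the loss. The first is that the candidates who last as
long as the leader share a single budget: even the \emph{sum} of their losses is
bounded. Let
\[
\xi=\max\bigl\{\sigma-\tau,\ \lceil n/2^{m-1}\rceil\bigr\},
\]
and note that $\xi\ge q$.

\begin{lemma}\label{lem:budget}
If a run reaches level $M$, then $\sum_{c\in W_M}(M-p_c)\le M-\xi$.
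\end{lemma}

The second is that a critical candidate can win only through a final draw in which
all of its own voters offer to leave it.

\begin{lemma}\label{lem:draw}
Condition on any history up to a level $h\ge q$ with $|W_h|\ge2$. A candidate that
is critical at level $h$ wins with probability at most $1-h/n$.
\end{lemma}

Together with matching profiles, these lemmas give our main result.

\begin{theorem}\label{thm:main}
Fix $n$, $m\ge2$, $\sigma\in(n/2,n]$ and $\tau\ge0$. Put
\[
G=\max\{0,\lfloor n/2\rfloor-\xi\},\qquad \rho=\lceil n/2\rceil/n.
\]
Let $\Lambda_k$ be the maximum of $\EPoA(\veca)$ over all feasible profiles and
all assignments of types with at most $k$ proactive voters.
\begin{enumerate}
\item For every assignment of types, the maximum of $\PoA(\veca)$ over feasible
profiles is $G$.
\item For lazy voters, $\Lambda_0=\rho G<n/4$. Moreover,
$\Lambda_k=\max\{\rho G,\,k-1\}$ for $0\le k<G$.
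\item If $k\ge G$, then $G-2\le\Lambda_k\le G$.
\end{enumerate}
\end{theorem}

Whenever the right-hand side of~\eqref{eq:old} is positive, it is therefore
attained if and only if $m\ge1+\log_2(n/q)$. In expectation, lazy voters lose at
most a fraction $\rho$ of it, for every $m$.

\begin{example}
Let $n=\sigma=\tau=100$. The guarantees compare as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}\hline
Number of candidates & $2$ & $3$ & $4$ & $5$ & $\ge8$\\\hline
Bound~\eqref{eq:old} & 49 & 49 & 49 & 49 & 49\\
Largest loss, $G$ & 0 & 25 & 37 & 43 & 49\\
Largest expected loss with lazy voters, $\Lambda_0$ & 0 & 12.5 & 18.5 & 21.5 & 24.5\\\hline
\end{tabular}
\end{center}
\end{example}

\section{Computational Features of CUD}\label{sec:comp}

We now fix the whole profile. For $h\ge p_c$, let $E_c(h)$ be the set of voters
$i$ who have $p_{f_i}\le h$ and prefer $c$ to every member of
$L_h\setminus\{c,f_i\}$. This set contains the supporters of $c$ and grows with
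$h$. As we show in the proof of the next theorem, $c$ must draw its votes from
$E_c(h)$ in order to survive step $h$.

\begin{theorem}\label{thm:lazy}
For any voter types, a candidate $c$ with $p_c<M$ can win only if
\begin{equation}\label{eq:lazy}
p_c\ge q\qquad\text{and}\qquad |E_c(h)|\ge h+1\quad\text{for all integers $h$ with }p_c\le h\le M.
\end{equation}
If all voters are lazy and no other candidate has initial score $p_c$, this
condition is also sufficient. If all voters are lazy, $\PoA(\veca)$ is computable
in polynomial time for every profile, with or without tied scores.
\end{theorem}

On a profile with distinct initial scores, a lazy electorate thus has the
\emph{largest} $\PoA$ of all electorates, although by Theorem~\ref{thm:main} lazy
voters enjoy a better worst-case guarantee in expectation. The simulations of
\citet{B21} found the same $\PoA$ for both types. The two values can nevertheless
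differ.

\begin{example}
Let $n=\sigma=\tau=17$. One voter has the ranking $e\succ c\succ w\succ d$, and
one has $e\succ d\succ w\succ c$. Four rankings begin with $c\succ w$, five with
$d\succ c\succ w$, and six with $w$. Candidate $e$ fails~\eqref{eq:poll}. Since
$|E_c(4)|=5$ and $|E_c(5)|=10$, candidate $c$ satisfies~\eqref{eq:lazy}. Hence
$\PoA=2$ for lazy voters.

If the voters are proactive, the two supporters of $e$ move in steps $2$ and $3$,
which leaves $c,d,w$ with $5,6,6$ votes. Nobody is free at level $4$. At levels
$5$ and $6$ every free voter has target $w$. So $w$ wins, and $\PoA=0$.
\end{example}

Large uniformly random electorates do behave as in those simulations.

\begin{cor}\label{cor:ic}
Fix $m\ge3$, let $\tau\ge\sigma-1$, and draw the rankings independently and
uniformly. With probability tending to $1$ as $n\to\infty$, $\PoA(\veca)$ equals
the largest initial score minus the second smallest, both for an all-lazy and for
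an all-proactive electorate.
\end{cor}

For arbitrary profiles, however, the algorithm of Theorem~\ref{thm:lazy} has no
proactive counterpart unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
Let all voters be proactive, let $\sigma=\tau=n$, and let the number of candidates
be part of the input. Deciding whether $\PoA(\veca)>0$ is NP-complete. For every
fixed $0<\varepsilon<1/2$, it is NP-hard to distinguish $\PoA(\veca)=0$ from
$\PoA(\veca)\ge n/2-n^\varepsilon$.
\end{theorem}

\section{Discussion}

A short list and a short deadline protect the outcome in the same way: in the worst
case, restricting the list to $m$ candidates has the effect of requiring
$\lceil n/2^{m-1}\rceil$ initial votes. Voter types do not affect the largest
possible loss, but they change the largest expected loss by a factor of about two.
Lazy voters keep a weak candidate only just in the race, so it must still survive
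the final draw. Proactive voters can keep it safe throughout. This gives a further
reason for the choice of lazy voting bots made by \citet{B21}.

\medskip\noindent\textbf{Future Work:}
We have not closed the additive gap of $2$ in part~3 of Theorem~\ref{thm:main},
and we do not know the complexity of computing $\EPoA(\veca)$ exactly. All our
arguments assume myopic voters and one ballot change per round. It would be
interesting to learn whether the factor of two survives when either assumption is
relaxed.

\appendix

\section{Proofs of Theorems and Lemmata}\label{app:proofs}

\begin{proof}[\bf Proof of Lemma~\ref{lem:step}]
The first assertion holds initially. Assume it at a level $h$ with $|W_h|\ge2$,
and let $S$ be the set of safe candidates. One move cannot raise a candidate
outside $W_h$ to $h+1$ votes, so every ballot leads to a subset of $W_h$.

A voter on a safe candidate retains her favourite in $W_h$ by staying. Moving
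would only lower its score, so she does not raise her hand.

A free voter obtains the set $S\cup\{c\}$ by moving to a critical candidate
$c\ne b_i$, and the set $S$ by any other action. All these sets lie in
$W_h\setminus\{b_i\}$, so her target is the best favourite she can hope for. If it
is critical, moving to it is the only way to retain it, and both types want to
move. If it is safe, she retains it whatever she does. A lazy voter then stays,
and the unique best action of a proactive voter is to add her vote to it. This
proves part~1 and the description of $W_{h+1}$.

If $S=\emptyset$, every voter is free and has a critical target, so somebody
moves. Hence $W_{h+1}\ne\emptyset$. The candidate that the mover leaves is neither
safe nor the recipient, so it is not in $W_{h+1}$. A surviving critical candidate
has exactly $h+1$ votes. This proves part~2.

Finally, the mover is on her favourite in
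$W_h\setminus\{b_i\}\supseteq W_{h+1}$, where $b_i$ is her old ballot. For all
other voters the first assertion persists because $W_{h+1}\subseteq W_h$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:basic}]
At a level $h\le0$ we have $W_h=C^+$ and every voter is on a safe candidate. So
the run reaches level $q$ without a move, and $W_q=L_q\ne\emptyset$. The sets
$W_h$ stay non-empty by Lemma~\ref{lem:step}, and $|W_\sigma|\le1$ because
$\sigma>n/2$. Hence a candidate is elected by level $\sigma$.

The sets $W_h$ decrease and survivors lose no voters, so each member of $W_h$
holds its supporters. A member of $W_h$ with $p_c\ge h+1$ is therefore safe, and
$L_h\subseteq W_h$ follows by induction. The statement on recruits is immediate.
A leader lies in $W_h$ at every level $h\le M$ of the run, so no other candidate
can be elected before level $M+1$. This gives the last statement.
\end{proof}

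From now on we start all runs at level $q$, and use these two lemmas freely.

\begin{proof}[\bf Proof of Theorem~\ref{thm:poll}]
Suppose that $c$ wins. Then $c\in W_q$, so $p_c\ge q$. For $p_c\le h<M$ we have
$c\in W_{h+1}$. Each of the at least $h+1$ voters on $c$ at level $h+1$ is a
supporter or a recruit, and in both cases $p_{f_i}\le h$. This
gives~\eqref{eq:poll}.

Conversely, assume~\eqref{eq:poll} and let every voter rank $c$ first or second.
We build a run in which $c$ always survives and every move goes to $c$. Suppose
that this has been done up to a level $h$ with $|W_h|\ge2$. No other candidate has
more than $M$ votes, so $h\le M$. Every free voter who is not on $c$ is on her
first choice and has target $c$.

If $c$ is safe, every possible move therefore goes to $c$. If $c$ is critical,
then $p_c\le h$, and at least $h+1$ voters have $p_{f_i}\le h$. For $h<M$ this
is~\eqref{eq:poll}, and for $h=M$ it follows from $n\ge2M$. One of these voters is
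not on $c$. Her first choice has at most $h$ votes, so she is free. Her target is
critical, so she raises her hand whatever her type, and we select her.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:budget}]
Put
\[
A=W_M,\qquad y=M-\sum_{c\in A}(M-p_c),\qquad D(h)=\sum_{d\notin A,\ p_d<h}p_d .
\]
We must show that $y\ge\xi$.

At level $M$ the members of $A$ have at least $M-y$ recruits in total. This total
is zero at level $q$ and grows by at most one per step, so $y\ge q$. At a level
$h\in[q,M]$ the total is at most $D(h)$, because every recruit has $p_{f_i}<h$ and
$f_i\notin W_h\supseteq A$. Hence $M-y\le D(h)+M-h$, that is,
\begin{equation}\label{eq:budget}
h\le y+D(h).
\end{equation}
Since $y\ge q$, this inequality holds for all integers $h\le M$.

List the candidates outside $A$ as $d_1,\dots,d_r$ in non-decreasing order of
initial score. All these scores are below $M$. Let
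$T_j=y+p_{d_1}+\dots+p_{d_j}$. Taking $h=p_{d_j}$ in~\eqref{eq:budget} gives
$p_{d_j}\le T_{j-1}$, and so $T_r\le2^ry$. Taking $h=M$ gives $M\le T_r$. With
$\alpha=|A|=m-r\ge1$ we have $\sum_{c\in A}p_c=(\alpha-1)M+y$. Therefore
\[
n=(\alpha-1)M+T_r\le\alpha T_r\le\alpha2^{m-\alpha}y\le2^{m-1}y .
\]
As $y$ is an integer, $y\ge\lceil n/2^{m-1}\rceil$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:draw}]
Let $z$ be critical at level $h$. It stays critical as long as it survives. Safe
candidates always survive a step, so $z$ can win only if no candidate is safe in
the last step of the run.

Let $g\ge h$ be the first level at which the run has not stopped and no candidate
is safe. If there is no such level, $z$ loses. Otherwise, condition on the history
up to level $g$. All $n$ voters raise their hands, and the target of the selected
voter wins immediately. If $z\notin W_g$, it loses. If $z\in W_g$, it is not the
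target of any of the $g$ voters on it, so it wins with probability at most
$1-g/n\le1-h/n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
We prove part~1 together with the inequalities
\begin{equation}\label{eq:both}
\max\bigl\{\rho G,\min\{k-1,G-2\}\bigr\}\le\Lambda_k\le
\max\bigl\{\rho G,\min\{k-1,G\}\bigr\}.
\end{equation}
These imply parts~2 and~3. The bound $\rho G<n/4$ follows from $\xi\ge1$ and
$\lceil n/2\rceil\lfloor n/2\rfloor\le n^2/4$.

\medskip\noindent\textbf{Upper bounds.}
The loss is zero unless the run reaches level $M$ with $|W_M|\ge2$. Condition on
such a history. Then $M\le\lfloor n/2\rfloor$. Let $\lambda\ge\mu\ge0$ be the
losses of the two members of $W_M$ with the largest losses, and let $z\in W_M$
have loss $\lambda$. By Lemma~\ref{lem:budget},
\[
\lambda+\mu\le M-\xi\le G .
\]
This proves $\PoA(\veca)\le G$. For the expectation there are two cases.

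Suppose that $z$ is safe at level $M$. It was then safe at all earlier levels, so
all its recruits are proactive. It has at least $M+1-p_z=\lambda+1$ of them. The
winner's loss is thus at most $\lambda\le\min\{k-1,G\}$.

Suppose that $z$ is critical. By Lemma~\ref{lem:draw} and $M/n\le1/2$, the
conditional expected loss is at most
\[
\Bigl(1-\frac Mn\Bigr)\lambda+\frac Mn\,\mu
\le\Bigl(1-\frac Mn\Bigr)(\lambda+\mu)
\le\frac{(n-M)(M-\xi)}{n}\le\rho G .
\]
The last inequality holds because $(n-M)(M-\xi)$ increases with $M$ for
$M\le n/2$. Averaging over histories gives the upper bound in~\eqref{eq:both}.

If $G=0$ we are done, since a unanimous profile is feasible. Assume from now on
that $G>0$, which forces $m\ge3$.

\medskip\noindent\textbf{A family of profiles.}
Let $N$ and $x$ be positive integers with $N/2^{m-1}\le x<M:=\lfloor N/2\rfloor$.
Put $T_j=\min\{2^jx,N-M\}$ for $0\le j\le m-2$, so that $T_0=x$ and $T_{m-2}=N-M$.
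The profile $P(N,x)$ has $N$ voters and candidates $c,w,d_1,\dots,d_{m-2}$.
Candidates not shown in a ranking follow in any order.
\begin{center}
\begin{tabular}{|c|l|l|}\hline
Block & Number of voters & Ranking\\\hline
1 & $x$ & $c\succ w$\\
2 & $M$ & $w\succ c$\\
3 & $T_j-T_{j-1}$ for each $j=1,\dots,m-2$ & $d_j\succ c\succ w$\\\hline
\end{tabular}
\end{center}
We have $p_{d_j}\le T_{j-1}$, and hence $p_{d_j}\le T_j/2\le(M+1)/2<M$. So $w$ is
the only leader. Moreover,
\begin{equation}\label{eq:supply}
x+\sum_{j:\,p_{d_j}\le h}p_{d_j}\ge h+1\qquad\text{for }x\le h<M .
\end{equation}
Indeed, if all $p_{d_j}\le h$, the left-hand side is $N-M>h$. Otherwise, let $j$
be the first index with $p_{d_j}>h$. The left-hand side is then at least
$T_{j-1}\ge p_{d_j}>h$.

\medskip\noindent\textbf{The loss $G$ is attained.}
In $P(n,\xi)$, candidate $c$ has loss $G$ and is ranked first or second by
everyone. It satisfies~\eqref{eq:poll}, by~\eqref{eq:supply} and $\xi\ge q$. By
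Theorem~\ref{thm:poll} it can win, whatever the types. This completes part~1.

\medskip\noindent\textbf{The expected loss $\rho G$ is attained.}
Take $P(n,\xi)$ with lazy voters. We claim that in every run $c$ survives to level
$M$ and all moves before that level go to $c$. Assume this up to a level $h<M$.
Free voters who are not on $c$ have target $c$. A voter on $c$ belongs to Block~1
or Block~3, and in the latter case her first choice has dropped out. If she is
free, her target is therefore the safe candidate $w$, and she keeps her hand down.
So only moves to $c$ are possible. If $c$ is critical, \eqref{eq:supply} provides
a free Block-3 voter who is not on $c$, so a move takes place. The claim follows.

Thus $W_M=\{c,w\}$. Candidate $w$ is critical at level $M$, and so is $c$, because
it has received lazy votes. All $n$ voters raise their hands, and the $n-M$ voters
who are not on $c$ have target $c$. Hence $c$ wins with probability $\rho$, and
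$\Lambda_k\ge\rho G$ for every $k$.

\medskip\noindent\textbf{The loss $\ell=\min\{k-1,G-2\}$ can be made certain.}
We may assume $\ell\ge1$. Let $N=n-1$, $M=\lfloor N/2\rfloor$ and $x=M-\ell-1$.
Then $\xi\le x<M$, since $M\ge\lfloor n/2\rfloor-1$. Take $P(N,x)$ and add one
voter to Block~1, so that $p_c=x+1$ and $c$ has loss $\ell$. Block~3 has at least
$M-x=\ell+1\le k$ voters. Make proactive the $M-x$ of them whose first choices
have the smallest initial scores, and let all other voters be lazy.

We claim that $c$ is safe at every level from $q$ to $M$. As long as this holds,
every free voter has target $c$, so all moves go to $c$. The claim holds at level
$q$ because $x\ge q$. Suppose that it holds up to a level $h<M$. If $c$ has at
least $h+2$ votes, it stays safe. Otherwise it has $h+1$ votes, and so $h-x\ge0$
recruits. By~\eqref{eq:supply}, at least $h+1-x$ voters of Block~3 have
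$p_{f_i}\le h$. As $h+1-x\le M-x$, at least $h+1-x$ of them are proactive. One of
these is not on $c$. She is free and raises her hand, so $c$ gains a vote and
stays safe.

At level $M$ no other candidate is safe, and no other candidate can receive the
vote. So $c$ wins with probability one, and $\Lambda_k\ge\ell$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lazy}]
\textbf{Necessity.}
We show the following for arbitrary types:
\begin{equation}\label{eq:pool}
\text{if $p_c\le h$ and $c\in W_{h+1}$, then every voter on $c$ at level $h+1$ lies in $E_c(h)$.}
\end{equation}
Here $h\ge q$. Supporters of $c$ lie in $E_c(h)$, so consider a recruit $i$. She
has $p_{f_i}\le h$. If she was on $c$ at level $h$, then $c$ is her favourite in
$W_h\supseteq L_h$. Otherwise she moved in step $h$ from some ballot $b$, and $c$
is her favourite in $W_h\setminus\{b\}$. If $b\in L_h$, then $b$ had at most $h$
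votes while holding at least $h$ supporters, so $b=f_i$. In all cases
$i\in E_c(h)$. This proves~\eqref{eq:pool}. A winner with $p_c<M$ lies in
$W_{M+1}\subseteq W_q$, so it satisfies~\eqref{eq:lazy}.

\medskip\noindent\textbf{The shape of a lazy run.}
Now let all voters be lazy. Only critical candidates receive votes, and such a
candidate must receive every later vote in order to survive. At level $h$,
therefore, the members of $L_h$ hold exactly their supporters, and $W_h$ has at
most one further member. We call this member the \emph{challenger}. It is
critical. The safe candidates are those of $L_{h+1}$, so the free voters are those
with $p_{f_i}\le h$.

Let $Z_h$ be the set of challengers that occur at level $h$ in some run. It also
contains a symbol $\bot$ if some run has no challenger at that level. Thus
$Z_q=\{\bot\}$. Let $q\le p_c<M$, and call $c$ \emph{startable} if
$c\in Z_{p_c+1}$.

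\medskip\noindent\textbf{Claim 1.}
\emph{For $p_c<h\le M+1$, we have $c\in Z_h$ if and only if $c$ is startable and
$|E_c(g)|\ge g+1$ for all $p_c\le g<h$.}

Necessity follows from $W_h\subseteq W_{p_c+1}$ and~\eqref{eq:pool}. For
sufficiency, suppose that $c$ is the challenger at a level $g\le M$ and that
$|E_c(g)|>g$. A leader is still present, so the run continues. Some $i\in E_c(g)$
is not on $c$. She is free, and if $f_i\in L_g$ she is on $f_i$. Her target is
therefore $c$. Selecting her makes $c$ the challenger at level $g+1$.

\medskip\noindent\textbf{Claim 2.}
\emph{Let $h=p_c$, and let $X$ be the set of voters in $E_c(h)$ who are not
supporters of $c$. Then $c$ is startable if and only if some $i\in X$ satisfies
\textup{(i)} $p_{f_i}<h$, or \textup{(ii)} $z=\bot$ or $c\succ_i z$ for some
$z\in Z_h$.}

Both $c$ and a leader lie in $L_h$, so every run performs step $h$. If voter $i$
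moves to $c$ in that step, then $i\in X$ by~\eqref{eq:pool}. If (i) fails, she was
on $f_i\in L_h$. She then prefers $c$ to the challenger, if there is one, and (ii)
holds.

Conversely, under (ii) take a run that realises $z$ at level $h$. There $i$ is
free and has the critical target $c$, so we may select her. Now assume (i). If
$h=q$, then (ii) holds as well, so let $h>q$ and take any run up to level $h-1$.
At that level $i$ is free, the safe candidates form $L_h$, and $c$ is her
favourite among them. If her target is critical, select her. At level $h$ we then
have $W_h\setminus\{b_i\}=L_h$, so her new target is $c$. If her target is safe,
it is $c$. She then does not move, and $c$ is still her target at level $h$. In
both cases she can be selected in step $h$, which proves the claim.

\medskip\noindent\textbf{Sufficiency without a tie.}
Condition~\eqref{eq:lazy} at $h=p_c$ gives $X\ne\emptyset$. If no other candidate
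has score $p_c$, every member of $X$ satisfies (i). So $c$ is startable, and
Claim~1 gives $c\in Z_{M+1}$. As $L_{M+1}=\emptyset$, this means that $c$ can win.

\medskip\noindent\textbf{The algorithm.}
If no initial score lies in $[q,M)$, then $\PoA(\veca)=0$. Otherwise let $M'$ be
the largest such score. We compute $Z_q,\dots,Z_{M'}$ in order. Given the sets up
to $Z_h$, where $h<M'$, the two claims determine which candidates lie in
$Z_{h+1}$.

It remains to decide whether $\bot\in Z_{h+1}$, that is, whether some run has no
raised hand at level $h$. Consider each $z\in Z_h$. If $z\ne\bot$ and
$|E_z(h)|>h$, a hand is raised, as in Claim~1. If $z\ne\bot$ and $|E_z(h)|\le h$,
then by~\eqref{eq:pool} and $E_z(h-1)\subseteq E_z(h)$ the $h$ voters on $z$ are
exactly those of $E_z(h)$. In this case, and also when $z=\bot$, we know $W_h$ and
the voters on each of its members. These data determine all targets, so we can
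check directly whether a hand is raised.

Finally, the claims determine which candidates with $q\le p_c<M$ lie in
$Z_{M+1}$. These are exactly the non-leaders that can win. The value $\PoA(\veca)$
is the largest of their losses, or zero if there are none. There are at most $n+1$
levels, and each requires time polynomial in $n$ and $m$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:ic}]
By the central limit theorem, the following hold with probability tending to $1$.
The initial scores are positive and distinct, they differ by at most $n^{2/3}$,
and every ordered pair of candidates heads at least $n^{2/3}+1$ rankings. Let $d$
and $c$ have the smallest and second smallest scores, and let $Y$ be the set of
voters whose rankings begin with $d\succ c$.

Candidate $d$ fails~\eqref{eq:poll} at $h=p_d$, so it suffices to show that $c$
can win. For lazy voters this follows from Theorem~\ref{thm:lazy}, because
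$|E_c(h)|\ge p_c+|Y|\ge M+1$ for all $h\ge p_c$. For proactive voters, nobody is
free below level $p_d$. In each of the steps $p_d,\dots,M$ we can select a new
member of $Y$, who moves to $c$. Then $W_{M+1}=\{c\}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:hard}]
A run has at most $n$ steps and can be verified in polynomial time, so the
decision problem is in NP. For hardness we use the NP-complete problem
\textsc{Clique} \citep{K72}: given a graph with $\nu$ vertices and $\eta$ edges,
and an integer $\kappa$, decide whether it has $\kappa$ pairwise adjacent
vertices. We may assume $2\le\kappa<\nu$. Put
\[
K=\binom{\kappa}{2},\qquad B=(\kappa+1)K+\eta+2,\qquad H=(\nu-\kappa)B,\qquad J=H+K+1 .
\]
The candidates are the vertices, $c$, $w$, $r_1,\dots,r_R$, and one private
candidate for each voter of Blocks~2 and~3, written $*$. Candidates not shown in a
ranking follow in any order.
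\begin{center}
\begin{tabular}{|c|l|l|}\hline
Block & Number of voters & Ranking\\\hline
1 & $H$ for each vertex $v$ & $v\succ w$\\
2 & $B$ for each vertex $v$ & $*\succ v\succ w$\\
3 & one for each edge $uv$ & $*\succ u\succ v\succ c\succ w$\\
4 & $H+1$ & $c\succ w$\\
5 & $J$ for each $j=1,\dots,R$ & $r_j\succ c\succ w$\\
6 & $M=RJ$ & $w\succ c$\\\hline
\end{tabular}
\end{center}
Here $R=(2n_0)^{\lceil1/\varepsilon\rceil}\ge3$, where $n_0$ is the number of
voters in Blocks~1--4. The construction has polynomial size, $n=2M+n_0$, $q=1$,
and $w$ is the only leader.

A winner other than $w$ lies in $W_M$ together with $w$, so at least $M$ voters
prefer it to $w$. For any candidate other than $c$, the number of such voters is
at most $\max\{H+B+\eta,J\}<3J\le M$. Hence $\PoA(\veca)=0$ unless $c$ can win, in
which case
\[
\PoA(\veca)=M-H-1\ge n/2-2n_0\ge n/2-n^\varepsilon>0 .
\]
It remains to show that $c$ can win if and only if there is a clique of size
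$\kappa$.

\medskip\noindent\textbf{From a clique to a run.}
Let $Q$ be such a clique. In steps $1,\dots,H$, select the $H$ Block-2 voters of
the vertices outside $Q$. Each moves to her vertex. The vertices of $Q$ keep $H$
votes each, and so are not in $W_{H+1}$. In steps $H+1,\dots,H+K$, select the $K$
Block-3 voters whose edges lie inside $Q$. Each moves to $c$, which thus survives
and reaches level $J$ with $J$ votes. From then on, the Block-5 voters who have
not moved are free and have target $c$. There are $M$ of them, so we can select
one in each of the steps $J,\dots,M$. Then $W_{M+1}=\{c\}$.

\medskip\noindent\textbf{From a run to a clique.}
Suppose that $c$ wins. At levels $1,\dots,H-1$ all candidates except the private
ones are safe. The free voters are thus the members of Blocks~2 and~3 who have not
yet moved, and their targets are vertices. These voters are proactive, and
initially there are at least $\nu B\ge H$ of them. So each of these $H-1$ steps
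gives a vote to a vertex. If $\beta_v$ is the number of recruits of $v$ at level
$H$, then $\sum_v\beta_v=H-1$.

Let $Q=\{v:\beta_v\le K\}$. Suppose that $Q$ contains $\kappa+1$ vertices. Each of
the other $\nu-\kappa-1$ vertices has at most $B$ recruits from Block~2, and
Block~3 has only $\eta$ voters. Hence
\[
\sum_v\beta_v\le(\kappa+1)K+(\nu-\kappa-1)B+\eta=H-2,
\]
a contradiction. So $|Q|\le\kappa$.

Every vertex outside $Q$ has at least $J$ votes at level $H$, and so lies in
$W_J$. So do $w$, all the $r_j$, and the winner $c$. At level $J$, candidate $c$
has at least $J-(H+1)=K$ recruits, each of whom has $c$ as her favourite in $W_J$.
Such a voter must belong to Block~3, and both endpoints of her edge must lie in
$Q$. Thus $Q$ has at most $\kappa$ vertices and spans at least $\binom\kappa2$
edges, so it is a clique of size $\kappa$.
\end{proof}

\section{Remarks on Condorcet Winners}\label{app:condorcet}

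Conjecture~1 of \citet{B21} asserts that a Condorcet winner $c$ is always elected
if $p_c\ge\max\{\lceil n/2\rceil-1,\sigma-\tau\}$. This fails for every odd
$n\ge5$, whatever the voter types.

Let $n=2r+1$ and $\tau=\sigma-r$. Take $r$ voters with $c\succ d\succ e$, another
$r$ with $d\succ c\succ e$, and one with $e\succ c\succ d$. Then $c$ is the
Condorcet winner, and $p_c=r$ meets the condition. At the initial level $r$ we
have $W_r=\{c,d\}$, and both candidates are critical. By Lemma~\ref{lem:step}, all
voters raise their hands and every supporter of $c$ has target $d$. If one of
these supporters is selected, which happens with probability $r/n$, then $d$ wins.

\end{document}
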